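# Input Diversity and When a Scalar Step-Size Fixes Heavy-Tailed Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy-tailed class imbalance, gradient descent fits rare classes much more slowly than sign descent. The gap is usually attributed to the direction of the gradient, which weights each class by its frequency. We study the linear softmax models with aligned inputs on which this gap was first isolated, and find that the frequencies are not the obstacle. If each of the $c$ classes has at most $N$ distinct inputs, gradient descent with one scalar step-size per iteration fits all classes in $\tilde O(N)$ steps. The frequencies and the number of classes enter only through logarithms. For $N=1$ and Zipf frequencies this gives $\mathrm{polylog}(c)$ steps, where existing guarantees are polynomial in $c$. We also prove two lower bounds. Every constant step-size, however large, can need $c^{1/4-o(1)}$ steps when $N=1$, and no stable schedule improves on the linear dependence on $N$.

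## 1 Introduction

Kunstner et al. (2024) identified heavy-tailed class imbalance as a reason why Adam outperforms gradient descent (GD) on language models. They reproduced the gap on a linear softmax model whose inputs share a common direction. In their ablations, normalizing the length of the gradient helped much less than taking its sign, which suggests that the direction of the update has to change. They also proved that, with one input per class, gradient flow learns each class at a speed proportional to its frequency. As they note, this theorem says little about step-sizes: its inputs are orthogonal, so a single large step solves the problem.

The slow progress of GD has since been quantified for bigram models (Kunstner and Bach, 2025; Benhaim et al., 2026), unigram models (Yadav et al., 2025), associative memories (Li et al., 2026) and Gaussian mixtures (Tsiolis et al., 2026). Cabannes et al. (2024) showed that imbalance causes oscillations when inputs are correlated, and Glentis et al. (2026) attribute much of the gap in language models to the inability of SGD to sustain large step-sizes. These works do not determine how much of the gap a good step-size schedule can remove.

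On separable data, GD is known to benefit from normalized or growing step-sizes (Nacson et al., 2019; Axiotis and Sviridenko, 2023; Zhang et al., 2025; Kale et al., 2026) and from large constant ones (Wu et al., 2024; Musat and Boumal, 2026). But margin-based guarantees require at least $1/\gamma^2$ steps, where $\gamma$ is the Euclidean margin, or $1/\gamma$ with momentum (Ji et al., 2021). With $c$ classes and bounded inputs, $\gamma=O(c^{-1/2})$, because the rows of a separator must stay apart from each other. These guarantees are therefore polynomial in $c$, while sign descent needs only $\mathrm{polylog}(c)$ steps on one-hot inputs.

### 1.1 Contributions

We ask: *when can the gap caused by class imbalance be closed without changing the direction of the gradient?*

**The answer depends on the number $N$ of distinct inputs per class.** A class can be frequent because one input is repeated many times, or because it has many different inputs. The theorem of Kunstner et al. (2024) is of the first kind and their linear experiment is of the second. We show that the two behave differently once the step-size can vary.

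**A scalar step-size fits all classes in $\tilde O(N)$ steps (Theorem 3).** This is our main result. It holds for arbitrary frequencies, and it covers dense random inputs whose dimension, for bounded $N$, is only polylogarithmic. The loss decreases at every step. For bounded $N$, it is enough to divide the gradient by its largest row norm.

**The step-size has to vary (Theorem 4).** With Zipf frequencies, one input per class and a bias, every constant step-size needs $c^{1/4-o(1)}$ steps. This lower bound assumes no stability and does not weaken as the step-size grows.

**The dependence on $N$ is optimal among stable schedules (Theorem 5).** With the same class frequencies but $N$ inputs in the most frequent class, every stable schedule needs $\Omega(N)$ steps once $N\gg\log^2c$. Sign descent is unaffected.

## 2 Class imbalance with aligned inputs

### 2.1 The softmax linear model

We have distinct inputs $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in[c]$, where $c\ge2$. Input $i$ has frequency $\omega_i>0$, with $\sum_i\omega_i=1$, and class $k$ has frequency $\pi_k=\sum_{i:y_i=k}\omega_i$. Every class has at least one input, and $N$ is the largest number of inputs in a class. For $W\in\mathbb R^{c\times d}$ with rows $w_k$, the predictions and the loss are
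$$p_i=\operatorname{softmax}(Wx_i),\qquad L(W)=-\sum_i\omega_i\log p_{iy_i}.$$
GD starts at $W_0=0$ and takes steps $W_{t+1}=W_t-\eta_t\nabla L(W_t)$ with $\eta_t>0$.

**Assumption 1 (aligned inputs).** For some $\beta>0$ and $\mu\in[0,1]$, and all $i,j$,
$$\big|\langle x_i,x_j\rangle-\beta-\mathbf 1[i=j]\big|\le\mu .$$

We write $R^2=2+\beta$, so that $\|x_i\|\le R$. One-hot inputs with a bias, $x_i=(e_i,1)$, have $\beta=1$ and $\mu=0$. Kunstner et al. (2024) observe the gap with inputs drawn from $\mathcal N(1,1)^d$ or uniformly from $[0,1]^d$. After rescaling, these give $\beta=1$ and $\beta=3$. In both cases $\mu=O(\sqrt{\log(n)/d})$ with high probability for $d\gg\log n$, by Bernstein's inequality.

### 2.2 The error of a class controls its gradient and Hessian

Define the *error* of class $k$ and the largest error by
$$D_k=\sum_i\omega_i\,\big|\mathbf 1[y_i=k]-p_{ik}\big|,\qquad D=\max_kD_k .$$
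Thus $D_k$ is the probability that a label sampled from the model is a false positive or a false negative for class $k$. It is available from the forward pass.

**Proposition 2.** *At every $W$, we have $\lambda_{\max}(\nabla^2L)\le2R^2D$. If $\mu\le1/(8N+2/\beta)$, then also*
$$\tfrac1R\|\nabla_{w_k}L\|\;\le\;D_k\;\le\;\sqrt{8N+2/\beta}\;\|\nabla_{w_k}L\| .$$

This is a global, one-sided version of the correlation between gradient and Hessian blocks that Kunstner et al. (2024) derive under an assumption on the predictions. It shows that a step-size of order $1/D$ is safe. What remains is to find how quickly $D$ decreases.

## 3 Step-sizes and the number of inputs per class

### 3.1 Intuition on a weighted exponential loss

Consider the decoupled loss $\sum_i\omega_ie^{-a_i}$, started at $a=0$. After running gradient flow for time $\tau$, the error of input $i$ is
$$\omega_ie^{-a_i(\tau)}=\frac1{\tau+1/\omega_i}\le\frac1\tau .$$
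Every input that has been learned has error about $1/\tau$, whatever its frequency. A weighted quadratic behaves differently, since there a frequent input keeps its large curvature forever.

When inputs share a direction, the curvature along it adds up the errors of all inputs in a class, which gives about $N/\tau$. A step-size $\tau/N$ should then be stable, and $\tau$ should double every $N$ steps. The rarest input would be reached after $N\log(1/\omega_{\min})$ steps.

This heuristic ignores false positives. A class can be wrongly predicted on all $n$ inputs, and the softmax couples these mistakes across classes. Controlling them is the main work in the proof.

### 3.2 A scalar step-size fits all classes

**Theorem 3.** *For every $\beta>0$ there is a constant $C$ with the following property. Let $\varepsilon\in(0,1]$ and $\Lambda=\log(1/(\omega_{\min}\varepsilon))$, and suppose Assumption 1 holds with $\mu\le1/(CN\Lambda^2)$. If $\eta_tD(W_t)\le1/(6R^2)$ for all $t$, then the loss is non-increasing and*
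$$L(W_T)>\varepsilon\quad\Longrightarrow\quad\sum_{t<T}\eta_tD(W_t)\le CN\Lambda^6 .$$
*In particular, GD with $\eta_t=1/(6R^2D(W_t))$ reaches loss $\varepsilon$ in $O(N\Lambda^6)$ steps.*

Replacing $\varepsilon$ by $\omega_{\min}\varepsilon$ at most doubles $\Lambda$ and gives loss at most $\varepsilon$ on every input, including the rarest. For the random inputs above, a dimension of order $N^2\Lambda^5$ suffices.

By Proposition 2, the theorem also covers the update
$$W_{t+1}=W_t-\alpha\,\frac{\nabla L(W_t)}{\max_k\|\nabla_{w_k}L(W_t)\|},\qquad\alpha=\frac1{6R^2\sqrt{8N+2/\beta}},$$
which takes $O(N^{3/2}\Lambda^6)$ steps. The choice of norm matters. Fitting all classes requires $\|W\|_F=\Omega(\sqrt c)$, so the usual normalization by the Frobenius norm needs $\Omega(\sqrt c)$ steps of any fixed length.

*Proof idea (full proof in Appendix A).* We track the one-versus-all loss $F_k$ of each class. The update of $w_k$ decreases $F_k$ at rate at least of order $D_k^2/N$, but the updates of the other rows can increase it. There are two cases.

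If the gradient is large relative to the errors, the total loss falls by a fraction $\tilde\Omega(\eta D/N)$, and this cannot happen often. Otherwise the error is spread over many inputs. In that case we show that all inputs distribute their mistakes according to nearly the same law, up to constant factors and a few exceptions. The other rows then act on class $k$ through one common drift, plus fluctuations that are paid for by the decrease of the gradient norm. This gives a decrease of $\max_kF_k$. One potential function combines the two cases.

### 3.3 No constant step-size does the same

Large constant step-sizes can reach any accuracy in a fixed number of steps (Musat and Boumal, 2026). We show that this number is polynomial in $c$, even on the simplest problem with aligned inputs.

**Theorem 4.** *Let $x_k=(e_k,1)$, $y_k=k$ and $\pi_k\propto1/(k+\sqrt2)$ for $k\in[c]$. Fix $\delta\in(0,1/8)$ and let $c$ be large enough. For every constant step-size $\eta>0$ and every $t\le c^{1/4-\delta}$, each class $k\ge c^{1-2\delta}$ has loss at least $\log c-1$. In particular, $L(W_t)\ge\delta\log c$.*

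On this problem, Theorem 3 gives loss $1/c$ on every class in $O(\log^6c)$ steps.

*Proof idea (full proof in Appendix B).* A small step-size does not move the rare classes. With a large one, GD acts like a perceptron (Tyurin, 2025; Musat and Boumal, 2026), whose trajectory we describe explicitly. At each step, all rare inputs predict the class with the largest bias. That one class is pushed down, and another takes its place. The irrational shift in Zipf's law rules out near-ties, which makes the description valid for all large $\eta$ at once.

### 3.4 Many inputs per class make every stable schedule slow

Call a schedule *stable* if $\eta_t\lambda_{\max}(\nabla^2L)\le1$ on the segment from $W_t$ to $W_{t+1}$, for every $t$. The step-sizes may depend on the data in any way. The schedules of Theorem 3 are stable (Lemma 6).

**Theorem 5.** *Let $x_i=(e_i,1)$ and $\pi_1\le1/2$. Under any stable schedule,*
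$$L(W_t)\ge\sum_k\pi_k\log\frac1{\pi_k}-\frac1{10}\qquad\text{for all }\;t\le\frac{\pi_1}{150\,\omega_{\max}}-\frac{6\log c}{\pi_1}.$$

Until that time, GD does hardly better than a model that ignores its input. The proof is in Appendix C.

Take the frequencies of Theorem 4 and split class $k$ into $\lceil N\pi_k/\pi_1\rceil$ equally frequent inputs. Then $\omega_{\max}=\pi_1/N$, and the loss stays of order $\log c$ for $N/150-O(\log^2c)$ steps. By Theorem 3, the best stable schedule therefore takes $\tilde\Theta(N)$ steps. This ranges from polylogarithmic to polynomial in $c$ while the class frequencies stay fixed. Sign descent reaches loss $1/c$ in $O(\log^2c)$ steps for every $N$ (Appendix C).

## 4 Discussion and limitations

**Language data.** Frequent tokens follow many different contexts, so our results are consistent with the advantage of Adam on text. They suggest a test of its cause. Imbalance created by repeating a few examples should be much easier to fix with a schedule than imbalance created by subsampling distinct ones. We have not run this experiment.

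**Other sources of difficulty.** We consider full-batch training on separable data with one shared direction. If an input can have several labels, its error does not vanish and Theorem 3 does not apply. This is the regime of Yadav et al. (2025) and Benhaim et al. (2026).

**Tightness.** The exponent of $\Lambda$ and the exponent $1/4$ are unlikely to be optimal, and the bounds are not numerically useful at current vocabulary sizes. Theorem 4 uses the irrational shift. Our lower bounds cover constant step-sizes and stable schedules, and leave open momentum and schedules that are both varying and unstable.

## 5 Conclusion

On softmax linear models with aligned inputs, class imbalance creates two difficulties. Unequal frequencies slow down every constant step-size, but cost only logarithmic factors under a suitable scalar schedule. Many distinct inputs in a class can slow down every stable schedule in proportion to their number. Sign descent keeps a polynomial advantage over stable GD only in this second case.

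# Supplementary Material

## A Convergence with a scalar step-size

We first prove Proposition 2. For Theorem 3, Lemma 6 describes one step and Lemma 7 bounds the logits. Lemmas 8 and 9 show that each class makes progress when the error is spread out. We then combine them through a potential function.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $\beta$. At a given iterate, let
$$z_{ik}=\langle w_k,x_i\rangle,\qquad G_{ik}=\omega_i(\mathbf 1[y_i=k]-p_{ik}),\qquad r_i=G_{iy_i},\qquad\Gamma=\sum_ir_i,\qquad g_k=\sum_iG_{ik}.$$
Then $D_k=\sum_i|G_{ik}|$. The negative gradient $v$ has rows $v_k=\sum_iG_{ik}x_i$ and Frobenius norm $\|v\|$. The logits move in the direction $u_{ik}=\langle v_k,x_i\rangle$, and Assumption 1 gives
$$|u_{ik}-\beta g_k-G_{ik}|\le\mu D.\tag{1}$$
The curvature along the gradient is
$$V=\nabla^2L[v,v]=\sum_i\omega_i\operatorname{Var}_{k\sim p_i}(u_{ik}).$$
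The one-versus-all loss of class $k$ is
$$F_k=-\sum_{i:y_i=k}\omega_i\log p_{ik}-\sum_{i:y_i\ne k}\omega_i\log(1-p_{ik}).$$
It is a weighted sum of logistic losses of the log-odds $\theta_{ik}=z_{ik}-\log\sum_{l\ne k}e^{z_{il}}$. A superscript $+$ denotes the next iterate.

*Proof of Proposition 2.* For a direction $U$, bound each variance by the second moment around $\langle U_{y_i},x_i\rangle$:
$$\nabla^2L[U,U]\le2R^2\sum_i\sum_{k\ne y_i}\omega_ip_{ik}\big(\|U_k\|^2+\|U_{y_i}\|^2\big)=2R^2\sum_kD_k\|U_k\|^2 .$$
The triangle inequality gives $\|v_k\|\le RD_k$.

For the other direction, let $e_k^2=\sum_iG_{ik}^2+\beta g_k^2$. Since $D_k=2\sum_{i:y_i=k}G_{ik}-g_k$, Cauchy–Schwarz gives $D_k^2\le(4N+1/\beta)e_k^2$. Assumption 1 then gives $\|v_k\|^2\ge e_k^2-\mu D_k^2\ge e_k^2/2$. ∎

We will use the following consequences throughout:
$$\sum_iG_{ik}^2+\beta g_k^2\le2\|v_k\|^2,\qquad\sum_ir_i^2\le2\|v\|^2,\qquad D_k\lesssim\sqrt N\,\|v_k\|.\tag{2}$$
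From now on the hypotheses of Theorem 3 are in force. Note that $\log2\le\log c\le\Lambda$ and $\log N\le\Lambda$.

**Lemma 6 (One step).** *Every step is stable, and*
$$\eta|u_{ik}|\le\tfrac16,\qquad F_k^+\le2F_k,\qquad L^+\le L-\tfrac\eta2\|v\|^2,\qquad\|v^+\|^2\le\|v\|^2-\tfrac\eta2V .$$

*Proof.* The first bound follows from $|u_{ik}|\le R^2D$. Along the step, each $\theta_{ik}$ therefore moves by at most $1/3$. So $p_{ik}$, $1-p_{ik}$ and each logistic loss change by a factor of at most $e^{1/3}<2$. This gives $F_k^+\le2F_k$. With Proposition 2, it also gives $\eta\lambda_{\max}\le4R^2\eta D\le1$ on the segment, and the descent lemma bounds $L^+$.

Let $\bar H$ be the average Hessian on the segment. Then $v^+=(I-\eta\bar H)v$ with $0\preceq\eta\bar H\preceq I$, so $\|v^+\|^2\le\|v\|^2-\eta\bar H[v,v]$. Finally $\bar H[v,v]\ge V/2$, because $\operatorname{Var}_p(u)=\min_a\sum_kp_k(u_k-a)^2$ and each $p_k$ keeps at least half its value. ∎

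Fix $T$ with $L(W_T)>\varepsilon$. All iterates below have $t\le T$. Define
$$A_{ik}(t)=\sum_{s<t}\eta_sG_{ik}(s),\qquad a_i=A_{iy_i},\qquad b_k=\sum_iA_{ik},\qquad M_k=\sum_i|A_{ik}|.$$
We call $b_k$ the bias of class $k$. We have $A_{ik}\le0$ for $k\ne y_i$, $\sum_kA_{ik}=0$ and $\sum_kb_k=0$. Since $w_k=\sum_iA_{ik}x_i$,
$$|z_{ik}-A_{ik}-\beta b_k|\le\mu M_k.\tag{3}$$

**Lemma 7 (Bounded logits).** *There is $B=C_1\Lambda^2$, with $C_1$ depending only on $\beta$, such that if $\mu\le1/(NB)$ then at all times $t\le T$,*
$$a_i+1\le B,\qquad M_k+N\le NB,\qquad D_k\le F_k\le BD_k,\qquad L\le B\Gamma .$$
*In particular, the error in (3) is at most $1$.*

*Proof.* At each time, some input has loss above $\varepsilon$, and so has $r_i\ge\omega_{\min}\varepsilon/2$. By (2), $\|v\|^2\ge e^{-2\Lambda}/8$. Since $L(W_0)=\log c$, Lemma 6 gives $\sum_{t<T}\eta_t\le16e^{2\Lambda}\log c$. Hence $c\sum_{t<T}\eta_t\le e^\Theta$ for $\Theta=4\Lambda+3$.

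View a step as a set of *transfers*. For each $i$ and $l\ne y_i$, the amount $\eta\omega_ip_{il}$ moves from $A_{il}$ to $a_i$, and thus from $b_l$ to $b_{y_i}$. One step changes each $a_i$ and each $b_k$ by at most $\eta D\le1$. Call a transfer *negligible* if $p_{il}\le e^{-\Theta}$. All negligible transfers before time $T$ sum to at most $1$.

We argue by induction on $t$, assuming that the error in (3) is at most $1$ at all earlier times. A non-negligible transfer $(i,l)$ at such a time has $z_{il}\ge z_{ik}-\Theta$ for all $k$. With $\Theta'=\Theta+2$, this implies
$$\beta b_l\ge\beta b_k+A_{ik}-\Theta'\qquad\text{for all }k.\tag{4}$$

*Lower bound on the biases.* Averaging (4) over $k$ gives $b_l\ge-\Theta'/\beta$. Below this level, $b_l$ can only lose negligible transfers. So $b_l\ge-\Theta'/\beta-2$ up to time $t$.

*Upper bound on the biases.* Let $\bar b_k(s)$ be the average of the $k$ largest biases at time $s$. Let $\epsilon_s\le1$ be the sum of the negligible transfers before time $s$, and set $\Delta=4+2\Theta'/\beta$. We claim that for $s\le t$,
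$$\bar b_k(s)\le\Delta\sum_{j=k+1}^c\frac1j+\epsilon_s.\tag{5}$$
The recursion behind this bound is the one in the classical harmonic stack of blocks (see Paterson and Zwick, 2009).

The claim holds for $s=0$ and for $k=c$. Suppose it holds at time $s$, and at time $s+1$ for $k+1$. Let $S$ index the $k$ largest biases at time $s+1$. If all transfers entering $S$ from outside during step $s$ are negligible, then $k\bar b_k(s+1)\le k\bar b_k(s)+\epsilon_{s+1}-\epsilon_s$, which gives (5).

Otherwise there is a non-negligible transfer $(i,l)$ with $y_i\in S$ and $l\notin S$. At time $s$ we have $b_l\le b_{y_i}+2$, so (4) applied to class $y_i$ gives $a_i\le2\beta+\Theta'$. Now apply (4) to the class with the largest bias, using that every entry of row $i$ of $A$ is at least $-a_i$. This gives $b_l\ge\max_jb_j-2-2\Theta'/\beta$ at time $s$, and so $b_l\ge\max_jb_j-\Delta$ at time $s+1$. The $(k+1)$th largest bias at time $s+1$ is therefore at least $\bar b_k-\Delta$. It follows that $\bar b_k\le\bar b_{k+1}+\Delta/(k+1)$, which again gives (5).

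*Conclusion.* Taking $k=1$ shows that all biases are $O(\Lambda^2)$ in absolute value. By (4), $a_i$ receives non-negligible transfers only while $a_i\le\beta(\max b-\min b)+\Theta'$. Hence $a_i\lesssim\Lambda^2$, and $M_k=2\sum_{i:y_i=k}a_i-b_k\lesssim N\Lambda^2$. These constants do not depend on $C_1$. For $C_1$ large, the first two claims hold at time $t$, so $\mu M_k\le1$ and the induction closes.

By (3), all logits are $O(\Lambda^2)$, so we may also require $-\log p_{iy_i}\le B-1$. Since $1-p_{ik}\ge p_{iy_i}$ for $k\ne y_i$, each logarithmic term $x$ in $L$ or $F_k$ is at most $B-1$. The last two claims follow from $1-e^{-x}\le x\le(1+x)(1-e^{-x})$. ∎

For the next two lemmas, set
$$h=\|v\|^2/\Gamma,\qquad\rho=\sqrt{V/\Gamma}+h+\mu D .$$
Say that the error is *spread* if $\sqrt{NB}\,\|v\|\le\delta\Gamma$. Here $\delta>0$ is a small constant depending only on $\beta$. The implicit constants in Lemma 8 do not depend on $\delta$.

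**Lemma 8 (Common drift).** *If the error is spread, there is a number $m$ with $|m|\le\beta D$ and $|m|\lesssim\sqrt N\rho$ such that, for every $k$,*
$$E_k:=\sum_i|G_{ik}|\sum_{l\ne k}\frac{p_{il}}{1-p_{ik}}\,|u_{il}-m|\;\lesssim\;\rho D_k+\delta\|v_k\|^2 .$$

*Proof.* Let $q_i$ be the law of the mistakes on input $i$, so that $q_{il}=p_{il}/(1-p_{iy_i})$ for $l\ne y_i$ and $q_{iy_i}=0$. Then $|G_{il}|=r_iq_{il}$ for $l\ne y_i$. Let
$$Z=\sum_le^{\beta b_l},\qquad\nu_l=e^{\beta b_l}/Z,\qquad m=\beta\sum_l\nu_lg_l .$$

*Step 1: each $q_i$ is comparable to $\nu$.* Call a pair $(i,l)$ *ordinary* if $l\ne y_i$ and $|A_{il}|\le1$. By (3), $e^{z_{il}}\le eZ\nu_l$ for all $l\ne y_i$, and $e^{z_{il}}\ge e^{-2}Z\nu_l$ for ordinary pairs. Hence
$$q_{il}\ge e^{-3}\nu_l\qquad\text{for ordinary }(i,l).\tag{6}$$

For a fixed class $l$, at most $N+M_l\le NB$ inputs are not ordinary. By (2) and Cauchy–Schwarz, their errors $r_i$ sum to at most $\sqrt{2NB}\|v\|\le\Gamma/4$. Summing (6) against $r_i$ over the other inputs gives $D_l\gtrsim\nu_l\Gamma$. By (2),
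$$\nu_l\lesssim D_l/\Gamma,\qquad\|\nu\|_2\lesssim\sqrt N\|v\|/\Gamma\le\delta/\sqrt B.\tag{7}$$

For a fixed input $i$, at most $1+a_i\le B$ classes are not ordinary. Their mass under $\nu$ is at most $\sqrt B\|\nu\|_2\le1/2$. So $\sum_{l\ne y_i}e^{z_{il}}\ge e^{-2}Z/2$, and
$$q_{il}\lesssim\nu_l\lesssim\delta\qquad\text{for all }i,l.\tag{8}$$
The bound $|m|\le\beta D$ is immediate. By (2) and (7), $|m|\le\beta\|\nu\|_2\|g\|_2\lesssim\sqrt Nh\le\sqrt N\rho$.

*Step 2: the biases move together.* Let $\bar u_i=\sum_lq_{il}u_{il}$. The law of total variance gives
$$V=\sum_ir_i\Big(\operatorname{Var}_{q_i}(u_i)+p_{iy_i}(u_{iy_i}-\bar u_i)^2\Big).\tag{9}$$
For any two classes $l,l'$, the inputs that are ordinary for both carry error at least $\Gamma/2$. So (6) gives $\nu_l\nu_{l'}\lesssim\Gamma^{-1}\sum_ir_iq_{il}q_{il'}$. Using (1) and $|G_{il}|\le r_i$,
$$\sum_l\nu_l|\beta g_l-m|\le\beta\sum_{l,l'}\nu_l\nu_{l'}|g_l-g_{l'}|\lesssim\frac1\Gamma\sum_ir_i\Big(\sqrt{\operatorname{Var}_{q_i}(u_i)}+r_i+\mu D\Big)\lesssim\rho .$$
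The last step uses Cauchy–Schwarz, (9) and (2). Combining this with (1) and (8) gives
$$\chi_i:=\sum_lq_{il}|u_{il}-m|\lesssim\rho+\delta r_i.\tag{10}$$
Next let $\psi_i=\sum_lp_{il}|u_{il}-m|$. The triangle inequality gives $\psi_i\le p_{iy_i}|u_{iy_i}-\bar u_i|+\chi_i$. By (9), (10) and (2),
$$\sum_ir_i\psi_i\lesssim\sqrt{\Gamma V}+\rho\Gamma+\|v\|^2\lesssim\rho\Gamma.\tag{11}$$

*Step 3: the bound on $E_k$.* The inputs of class $k$ contribute $\sum_{i:y_i=k}r_i\chi_i\lesssim\rho D_k+\delta\|v_k\|^2$, by (10) and (2). For the other inputs, (7) and (8) give $|G_{ik}|\lesssim r_iD_k/\Gamma$ and $p_{ik}\le q_{ik}\le1/2$. By (11), they contribute $O(\rho D_k)$. ∎

**Lemma 9 (Progress of each class).** *There are constants $\kappa\in(0,1/2]$ and $C_2$, depending only on $\beta$, such that if the error is spread, then for every $k$,*
$$F_k^+\le F_k-\kappa\eta D_k^2/N+C_2\eta N\rho^2 .$$

*Proof.* The log-odds change by
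$$\theta_{ik}^+-\theta_{ik}=\eta(u_{ik}-m)-d_i,\qquad d_i=\log\sum_{l\ne k}\frac{p_{il}}{1-p_{ik}}e^{\eta(u_{il}-m)} .$$
We have $\eta|u_{il}-m|\le1/3$. A random variable with $|X|\le1/3$ satisfies $|\log\mathbb Ee^X|\le e^{2/3}\mathbb E|X|$, as seen by differentiating $s\mapsto\log\mathbb Ee^{sX}$. Hence $|d_i|\le1/3$ and $\sum_i|G_{ik}||d_i|\le2\eta E_k$.

As a function of $\theta_{ik}$, the $i$th term of $F_k$ has derivative $-G_{ik}$. Within distance $1/3$, its second derivative is at most $2|G_{ik}|$. Since $\sum_iG_{ik}u_{ik}=\|v_k\|^2$, Taylor's theorem gives
$$\begin{aligned}F_k^+-F_k&\le-\eta\|v_k\|^2+\eta mg_k+\sum_i|G_{ik}|\Big(|d_i|+3\eta^2R^2\|v_k\|^2+3\eta^2m^2+3d_i^2\Big)\\&\le\eta\Big(-\tfrac12\|v_k\|^2+|m||g_k|+\tfrac12m^2+4E_k\Big).\end{aligned}$$
The second line uses $\eta D\le1/(6R^2)$ and $3d_i^2\le|d_i|$.

By (2), $|m||g_k|\le\|v_k\|^2/8+O(m^2)$. By Lemma 8, we can fix $\delta$ so that $4E_k\le\|v_k\|^2/8+O(\rho D_k)$. Therefore
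$$F_k^+-F_k\le\eta\Big(-\tfrac14\|v_k\|^2+O(N\rho^2+\rho D_k)\Big).$$
The claim follows from $\|v_k\|^2\gtrsim D_k^2/N$ and Young's inequality applied to $\rho D_k$. ∎

*Proof of Theorem 3.* Let $f=\max_kF_k$, so that $D\le f\le BD$. Let $K=C_3NB^{5/2}$ for a large constant $C_3$, and define
$$\Phi=\max\{fL,\;2K\|v\|^2\}+K\|v\|^2 .$$
We show that $\Phi$ is non-increasing and that every step satisfies
$$\eta D\lesssim K\log\frac{L\Phi}{L^+\Phi^+}.\tag{12}$$

*Suppose $fL\le K\|v\|^2$.* Lemma 6 gives $f^+L^+\le2K\|v\|^2$ and $\|v^+\|\le\|v\|$. So $\Phi^+\le\Phi$.

*Suppose $fL>K\|v\|^2$.* By Lemma 7 and (2), $fL\lesssim B^2\sqrt N\|v\|\Gamma$. Hence $\Gamma\gtrsim C_3\sqrt{NB}\|v\|$, and the error is spread if $C_3$ is large. Lemma 7 also gives $h\le B\|v\|^2/L\le Bf/K$ and $V/\Gamma\le BV/L$.

Apply Lemma 9 with $D_k\ge F_k/B$. The map $F\mapsto F-\kappa\eta F^2/(NB^2)$ is increasing on $[0,f]$, because $\eta f\le B$. Taking the maximum over $k$ gives
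$$f^+\le f-\frac{\kappa\eta f^2}{NB^2}+3C_2\eta N\Big(\frac{BV}L+\frac{B^2f^2}{K^2}+\mu^2f^2\Big).$$
Take $C_3$ large and $\mu NB$ small, as the hypothesis on $\mu$ allows. The last two terms then cancel at most half of the negative term, and $K\ge6C_2NB$. Set $x=\kappa\eta f/(2NB^2)\le1/2$. Multiplying by $L\ge L^+$ and using the last bound of Lemma 6,
$$f^+L^+\le(1-x)fL+K\big(\|v\|^2-\|v^+\|^2\big).$$
Therefore
$$\Phi^+\le\max\{(1-x)fL,\;2K\|v\|^2\}+K\|v\|^2\le\Phi.\tag{13}$$

*Proof of (12).* If $fL\ge4K\|v\|^2$, then (13) gives $\Phi^+\le\Phi-xfL\le(1-4x/5)\Phi$. So $\eta D\le\eta f\lesssim NB^2\log(\Phi/\Phi^+)$. If $fL<4K\|v\|^2$, then Lemma 6 gives
$$\eta D\le\eta f\le4K\eta\|v\|^2/L\le8K\log(L/L^+).$$
Both $L$ and $\Phi$ are non-increasing, so (12) holds in either case.

Now sum (12) over $t<T$. At time $0$, we have $L=\log c$, $f\le B$ and $\|v\|\le2R$, so $\log(L\Phi)\lesssim\Lambda$. At time $T$, we have $L>\varepsilon$ and $f>\omega_{\min}\varepsilon$, so $L\Phi\ge e^{-3\Lambda}$. Hence $\sum_{t<T}\eta_tD(W_t)\lesssim K\Lambda\lesssim N\Lambda^6$. ∎

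## B Constant step-sizes

We prove Theorem 4. Let $T=\lfloor c^{1/4-\delta}\rfloor$, $\phi_k=1/(k+\sqrt2)$ and $H=\sum_k\phi_k\sim\log c$, so that $\pi_k=\phi_k/H$. We keep the notation $A$, $a$, $b$ of Appendix A. Here $z_{kj}=A_{kj}+b_j$ exactly.

**An elimination process.** At time $1$, every class $j$ is *alive* and has a counter $m_j=1$. At time $t$, the *leader* is the alive class with the largest height $m_j\phi_j$, and $\lambda_t$ is this height. To pass to time $t+1$, increase $m_j$ by one for every alive class with $2m_j\phi_j<\lambda_t$, then remove the leader.

The leader is unique because $\sqrt2$ is irrational. We have $1\le m_j\le t$. The sequence $\lambda_t$ is non-increasing and at most $1$, since an increased height is at most $2m_j\phi_j<\lambda_t$.

**Lemma 10 (No near-ties).** *There is $\kappa=\kappa(\delta)>0$ such that, for large $c$ and all $t\le T$, we have $\lambda_t\ge\kappa t^{-\delta}$. Moreover, for every alive class $j$ other than the leader, both $m_j\phi_j$ and $2m_j\phi_j$ differ from $\lambda_t$ by at least $\xi=\kappa^2T^{-3-2\delta}/32$.*

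*Proof.* Let $J=\lceil4^{1/\delta}\rceil$ and $\kappa=1/(4J)$. One of the first $t$ classes is alive at time $t$, so $\lambda_t\ge\phi_t$. This proves the first claim for $t<J$.

For $t\ge J$, let $s=\lfloor t/J\rfloor$ and $h=\kappa s^{-\delta}$, so that $h\le\lambda_s$ by induction. Any class with $s\phi_j\in[h/4,h/2)$ is alive at time $s$ and has $m_j=s$. These are the classes with $j+\sqrt2\in(2s/h,4s/h]$. There are at least $t$ of them, because $2s/h\ge4t$ and $4s/h\le c$. One is still alive at time $t$, so $\lambda_t\ge h/4\ge\kappa t^{-\delta}$.

For the second claim, let $l$ be the leader and $m\in\{m_j,2m_j\}$. If $m\phi_j\le\lambda_t/2$, the difference is at least $\lambda_t/2\ge\xi$. Otherwise $\phi_j\ge\lambda_t/(4T)$, and in any case $\phi_l\ge\lambda_t/T$. Integers $p$ and $q\ne0$ satisfy $|p+q\sqrt2|\ge1/(4|q|)$. If $m=m_l$, then $ml-m_lj$ is a nonzero integer. In both cases,
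$$|m\phi_j-m_l\phi_l|=\phi_j\phi_l\,\big|ml-m_lj+(m-m_l)\sqrt2\big|\ge\frac{\lambda_t^2}{32T^3}\ge\xi.\qquad∎$$

*Proof of Theorem 4.* Let $\eta_0=(\log c)^3/\xi$.

*Small step-sizes, $\eta\le\eta_0$.* The logits of each input sum to zero, so by Jensen's inequality the loss of class $k$ is at least $\log c-z_{kk}$. We have $z_{kk}\le2a_k\le2\eta_0T/k$. Since $\eta_0T=O(c^{1-3\delta}\log^3c)$, this is at most $1$ for $k\ge c^{1-2\delta}$.

*Large step-sizes, $\eta>\eta_0$.* Let $\zeta=\eta/H$ and $S=\zeta\xi-6$. For large $c$, uniformly over $\eta>\eta_0$, we have $H\ge16$, $\zeta\ge1$ and
$$\eta\,c\,e^{-S}\le1/T.\tag{14}$$
Indeed, at $\eta_0$ the quantity $S$ has order $\log^2c$ while $\log(\eta cT)=O(\log c)$, and $S-\log\eta$ increases from there.

After the first step, $A_{kj}=\eta\pi_k(\mathbf 1[k=j]-1/c)$. We drop the term $-1/c$, which shifts all logits of an input equally and does not affect the dynamics. Write $Q_j=\sum_{k\ne j}|A_{kj}|$, so that $b_j=a_j-Q_j$. With $\epsilon_t=(t-1)/T$, we show by induction that for $1\le t\le T$:

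1. If $j$ is alive, then $|a_j-\zeta m_j\phi_j|\le\epsilon_t$ and $Q_j\le\epsilon_t$.
2. If $j$ has been removed, then $Q_j\ge\eta/4$ and $b_j\le\epsilon_t$.

Both hold at $t=1$. Assume they hold at time $t$. An alive class $j$ then has logit within $3$ of $2\zeta m_j\phi_j$ on its own input, and within $3$ of $\zeta m_j\phi_j$ on the others. A removed class has logit at most $1$ on the other inputs. The leader has logit at least $\zeta\lambda_t-3$ on every input. By Lemma 10, every class $j$ other than the leader satisfies:

- $p_{kj}\le e^{-S}$ for all $k\ne j$;
- $p_{jj}\le e^{-S}$ if $j$ is alive and $2m_j\phi_j<\lambda_t$;
- $1-p_{jj}\le ce^{-S}$ if $j$ is alive and $2m_j\phi_j>\lambda_t$.

With (14), these bounds give statement 1 at time $t+1$.

Next consider the leader. Every class $k>c^{1/3}$ has $2T\phi_k<\kappa T^{-\delta}$. So it is alive, falls under the second case above, and its input gives the leader probability at least $1-ce^{-S}\ge1/2$. These classes have total frequency at least $1/2$. After the step, the leader therefore has $Q\ge\eta/4\ge4\zeta$ and $a\le2\zeta+1$, so its bias is negative.

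Finally, let $j$ be a class removed earlier. Its $Q_j$ cannot decrease, and its bias grows by at most $\zeta(1-p_{jj})$. If $b_j\le-\zeta$, the bias stays non-positive. Otherwise $z_{jj}=2b_j+Q_j\ge2\zeta$, while the other logits on input $j$ are at most $\zeta+3$. Then $1-p_{jj}\le ce^{-S}$, and $b_j$ grows by at most $1/T$. This proves statement 2 at time $t+1$.

It follows that $p_{kk}\le e^{-S}\le1/c$ for all $k>c^{1/3}$ and $1\le t\le T$. At $t=0$ every class has loss $\log c$.

In both regimes, the classes $k\ge c^{1-2\delta}$ have loss at least $\log c-1$. Their total frequency tends to $2\delta$, so $L(W_t)\ge\delta\log c$ for large $c$. ∎

## C Stable schedules and sign descent with many inputs per class

*Proof of Theorem 5.* Let $\tau_t=\sum_{s<t}\eta_s$ and $\tau_*=1/(25\omega_{\max})$. While $\tau_t\le\tau_*$, we have $|A_{ik}|\le1/25$. So each $p_{ik}$ is within a factor $e^{2/25}$ of $\nu_k$, where $\nu=\operatorname{softmax}(b)$. By Gibbs' inequality,
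$$L(W_t)\ge\sum_k\pi_k\log\frac1{\nu_k}-\frac2{25}\ge\sum_k\pi_k\log\frac1{\pi_k}-\frac1{10}.$$
It remains to bound how quickly $\tau_t$ can pass $\tau_*$. Consider a step that starts with $\tau_s\le\tau_*$. Let $\bar p=\sum_i\omega_ip_{i1}$, so that the derivative of $L$ in the bias of class $1$ is $\bar p-\pi_1$.

If $|\bar p-\pi_1|>\pi_1/4$, stability implies that the loss falls by at least $\eta_s\pi_1^2/32$. The loss starts at $\log c$ and never increases, so the step-sizes of all such steps sum to at most $32\log(c)/\pi_1^2$.

Otherwise $3\pi_1/4\le\bar p\le5/8$, and so $p_{i1}\le e^{4/25}\bar p\le3/4$ for all $i$. The second derivative in the bias of class $1$ is then
$$\sum_i\omega_ip_{i1}(1-p_{i1})\ge\frac{3\pi_1}{16},$$
and stability forces $\eta_s\le6/\pi_1$.

The first $t$ with $\tau_t>\tau_*$ therefore satisfies $\tau_*<6t/\pi_1+32\log(c)/\pi_1^2$. Rearranging gives the claim. ∎

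**Sign descent.** For comparison, we record the standard descent argument on the same inputs $x_i=(e_i,1)$, with step-size $\alpha=1/8$. In one step, the one-hot coordinates add $2\alpha$ to every margin $z_{iy_i}-z_{ik}$, and the biases change it by at most $2\alpha$. Each margin thus increases by an amount in $[0,4\alpha]$.

It follows that no input ever has loss above $\log c$, so $L\le(1+\log c)\Gamma$. It also follows that the second derivative along the step is at most $16\alpha^2\Gamma$. Since $\|\nabla L\|_1\ge2\Gamma$,
$$L^+\le L-2\alpha\Gamma+8\alpha^2\Gamma=L-\frac\Gamma8\le\Big(1-\frac1{8(1+\log c)}\Big)L .$$
Sign descent therefore reaches loss $1/c$ in $O(\log^2c)$ steps, for all frequencies and all $N$.
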